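# Fastest Distributed Consensus on Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Fastest Distributed Consensus (FDC) problem asks for real weights, possibly negative, that minimize the per-step convergence factor of linear averaging. We determine the optimal gap up to constant factors on every connected planar network, and on every connected network excluding a fixed minor, with no bound on degrees. It is comparable to a ratio of node capacity to set size. Consequently, negative weights improve on the fastest mixing Markov chain by at most an absolute constant on planar networks, by $O(\log^3(g+2))$ on networks of genus $g$, and by $O(h\log^{5/2}h)$ on networks without a $K_h$ minor. Iterated Petal networks without a $K_h$ minor achieve an improvement of order at least $h^{2/3}$. Hence the benefit of negative weights is bounded on a minor-closed class exactly when the class omits some graph.**

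***Index Terms*— Distributed Consensus, Negative Weights, Graph Minors, Extremal Length, Petal Networks.**

## I. INTRODUCTION

In linear consensus averaging, each node repeatedly replaces its value by a weighted combination of the values in its neighborhood. Xiao and Boyd [2] showed that the weights with the best per-step convergence factor solve a semidefinite program. Analytical solutions are known for special topologies. Jafarizadeh [1] found them for symmetric and complete cored Petal networks, and [4] treats several kinds of branches. The paper [1] proposes more general topologies as the next goal. It also notes that optimal weights are often negative, so that FDC can beat the fastest mixing Markov chain [3].

Much more is known when the weights are nonnegative. Roch [5] gave a dual formulation, and Olesker-Taylor and Zanetti [6] related the optimum to vertex expansion. Building on Spielman and Teng [7] and on Biswal, Lee and Rao [8], Spalding-Jamieson [9] obtained bounds for planar, bounded genus and minor-free graphs; see [10] for later improvements. These arguments bound a quadratic form edge by edge, which requires the absolute weights at each node to have bounded sum. For FDC this holds when degrees are bounded, but it can fail at a node of large degree. To our knowledge, it was not known whether negative weights can give an unbounded speedup on planar networks.

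We show that they cannot, on planar networks or on any class excluding a fixed minor. On these classes we obtain a formula for the optimal gap that is correct up to constants for each individual network. We also show, by iterating the leaves of [1], that the constants must grow polynomially with the size of the excluded clique minor.

The proof uses three ideas from elsewhere: vertex extremal length [13], Maz'ya's level set argument [14], and the construction of minors from randomly sampled flow paths [8]. The new steps are a packing estimate that can be summed over all length scales, and a self-improving inequality for signed quadratic forms.

Section II fixes the notation and quotes the known results that we use. Section III states the main results, Section IV proves them, and Section V concludes.

## II. PRELIMINARIES

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected simple graph with $N\ge2$ nodes. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

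### A. Distributed Consensus

Consider the iteration $x(t+1)=Wx(t)$, where $W\mathbf 1=\mathbf 1$, $\mathbf 1^TW=\mathbf 1^T$, and $W_{ij}=0$ for distinct nonadjacent $i,j$. The *optimal gap* is

$$\gamma(\mathcal G)=\max_W\Big(1-\|W-\mathbf 1\mathbf 1^T/N\|_2\Big).$$

Let $\gamma_+(\mathcal G)$ be the same maximum over entrywise nonnegative $W$. Replacing $W$ by $(W+W^T)/2$ does not increase the norm. So both maxima are attained by symmetric matrices, for which the norm is the Second Largest Eigenvalue Modulus (*SLEM*).

Call a symmetric matrix $L$ *admissible* if it has the sparsity pattern above, $L\mathbf 1=0$, and $0\preceq L\preceq I$. With $w_{ij}=-L_{ij}$, its quadratic form is

$$Q(u)=u^TLu=\sum_{\{i,j\}\in\mathcal E}w_{ij}(u_i-u_j)^2 .$$

The $w_{ij}$ may have either sign. We will use

$$|w_{ij}|\le1,\qquad Q(u)\le\|u\|^2,\qquad |a^TLb|\le\|a\|\sqrt{Q(b)}. \tag{1}$$

Let $\lambda(L)$ be the second smallest eigenvalue of $L$. The substitutions $W=I-L$ and $L=(I-W)/2$ give

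$$\max_L\lambda(L)\le\gamma(\mathcal G)\le2\max_L\lambda(L). \tag{2}$$

### B. Capacity

For $\omega:\mathcal V\to[0,\infty)$ and a path $P$, let $\omega(P)$ be the sum of $\omega$ over all nodes of $P$. We call $\omega_j$ the *size* of node $j$, and $\omega(P)$ the size of $P$. For disjoint nonempty $X,Y\subset\mathcal V$, define

$$\operatorname{cap}(X,Y)=\min\Big\{\sum_j\omega_j^2:\ \omega(P)\ge1\text{ for every path }P\text{ from }X\text{ to }Y\Big\}.$$

This is the reciprocal of vertex extremal length. Put

$$\Gamma(\mathcal G)=\min_{X,Y}\frac{\operatorname{cap}(X,Y)}{\min(|X|,|Y|)} .$$

### C. Graph Minors

For $\delta\ge1$ and $\beta\ge0$, call $\mathcal G$ *$(\delta,\beta)$-sparse* if every simple minor of $\mathcal G$ with $v$ nodes has at most $\delta v+\beta$ edges. By Euler's formula, graphs of orientable genus at most $g$ are $(3,6g)$-sparse. By the theorem of Kostochka and Thomason [12], graphs without a $K_h$ minor are $(Ch\sqrt{\log h},0)$-sparse.

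### D. Nonnegative Weights

Let $\gamma^{(d)}$ be the minimum of $\sum_jy_j$ over $y\ge0$ and $f:\mathcal V\to\mathbf R^d$ satisfying

$$\sum_jf_j=0,\qquad\sum_j\|f_j\|^2=1,\qquad \|f_i-f_j\|^2\le y_i+y_j\quad\text{for }\{i,j\}\in\mathcal E .$$

By semidefinite duality [5], $\gamma^{(N)}$ is the largest value of $1-\lambda_2(W)$ over symmetric stochastic $W$ on $\mathcal G$, where $\lambda_2$ is the second largest eigenvalue. Passing to $(I+W)/2$ gives $\gamma^{(N)}\le2\gamma_+$.

By [9, Theorem 1.3], together with the padded decompositions of [11],

$$\gamma^{(1)}\le C\alpha^2\gamma^{(N)}\le2C\alpha^2\gamma_+ . \tag{3}$$

Here $\alpha=1$ for planar graphs, $\alpha=\log(g+2)$ for genus at most $g$, and $\alpha=\log h$ for graphs without a $K_h$ minor.

## III. MAIN RESULTS

### A. The Optimal Gap

***Theorem 1.*** *Every connected $(\delta,\beta)$-sparse network satisfies*

$$\gamma(\mathcal G)\le C\big(\delta+\log(1+\beta)\big)\,\Gamma(\mathcal G).$$

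***Theorem 2.*** *Let $\mathcal G$ be connected, with arbitrary degrees.*

*(i) If $\mathcal G$ is planar, then*
$$c\,\Gamma\le\gamma_+\le\gamma\le C\,\Gamma .$$

*(ii) If $\mathcal G$ has orientable genus at most $g$, then*
$$\frac{c\,\Gamma}{\log^2(g+2)}\le\gamma_+\le\gamma\le C\log(g+2)\,\Gamma .$$

*(iii) If $\mathcal G$ has no $K_h$ minor, $h\ge3$, then*
$$\frac{c\,\Gamma}{\log^2h}\le\gamma_+\le\gamma\le Ch\sqrt{\log h}\;\Gamma .$$

The lower bounds follow quickly from (3). The upper bounds, which hold for weights of arbitrary sign, are the new part.

***Corollary 1.*** *Connected planar networks have $\gamma\le C/N$. Connected networks without a $K_h$ minor have $\gamma\le C_h/N$, where $C_h$ is bounded by a polynomial in $h$.*

The order $1/N$ is attained by the star.

### B. Iterated Petal Networks

***Theorem 3.*** *For every $h\ge3$ there is a connected network of treewidth at most $h-2$, and hence without a $K_h$ minor, for which $\gamma\ge c\,h^{2/3}\gamma_+$.*

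Theorems 2 and 3 together give the following.

***Corollary 2.*** *The ratio $\gamma/\gamma_+$ is bounded on the connected members of a minor-closed class if and only if the class omits some graph.*

## IV. PROOF OF MAIN RESULTS

In subsections A to D, the network is $(\delta,\beta)$-sparse and $D=\delta+\log(1+\beta)$. We fix an admissible $L$ and disjoint nonempty sets $X,Y$. The aim is to find a function equal to $0$ on $X$ and to $1$ on $Y$ on which $Q$ is at most $CD\operatorname{cap}(X,Y)$.

### A. Extremal Sizes

Let $\omega$ attain $S=\operatorname{cap}(X,Y)$. The optimality conditions of this quadratic program provide multipliers $\theta_P\ge0$ on the paths from $X$ to $Y$ such that

$$\omega_j=\sum_{P\ni j}\theta_P,\qquad\theta_P>0\ \Rightarrow\ \omega(P)=1. \tag{4}$$

The constraint $\omega\ge0$ needs no multiplier, since dropping it does not change the minimum. Call $P$ a *line* if $\theta_P>0$. By (4), all sizes are at most $1$, and nodes on lines have positive size.

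Let $f_j$ be the least size of a path from $X$ to $j$. Then

$$f_j\le f_i+\omega_j\quad\text{for adjacent }i,j. \tag{5}$$

Call a directed path *ascending* if its nodes have positive size and $f_j=f_i+\omega_j$ on each of its arcs $i\to j$. Every line is ascending. Otherwise one of its initial parts could be shortened, giving a path from $X$ to $Y$ of size less than $1$. Along an ascending path, the intervals $(f_j-\omega_j,f_j]$ are disjoint.

For $U\subset\mathcal V$, let $d_U(j)$ be the minimum of $\omega(P)-\omega_j$ over paths $P$ from $U$ to $j$. Put $U^r=\{j:d_U(j)\le r\}$. Then

$$U\subset U^r,\qquad (U^r)^{r'}\subset U^{r+r'},\qquad |d_U(i)-d_U(j)|\le\max(\omega_i,\omega_j)\ \text{ on edges}.$$

If all sizes in $U$ are at most $r$, then $U^r$ contains every neighbor of $U$. Finally, define

$$\mu_r(U)=\sum_{j\in U}\omega_j\min(\omega_j,r),$$

so that $\mu_1(\mathcal V)=S$.

### B. A Packing Estimate at One Scale

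***Lemma 1.*** *Let $\nu$ be a nonnegative measure on ascending paths, with total mass $|\nu|$ and loads $\nu_j=\sum_{P\ni j}\nu_P\le\omega_j$. Let $\rho>0$, let $U$ be a nonempty set of nodes of size at most $\rho$, and put $J=\{j\in U^{4\rho}:\omega_j\le\rho\}$. Then*

$$\sum_{j\in J}\nu_j\omega_j\le C\beta\rho^2+C\delta\Big(\rho^2|U|+\rho|\nu|+\sum_j\nu_j\min(\rho,\omega_j^2/\rho)\Big).$$

*Proof.* Take a shortest path forest for $d_U$. It consists of disjoint trees $T_v$ rooted at the nodes $v\in U$. For $j\in J\cap T_v$, let $K_j$ be the tree path from $v$ to $j$, so that $\omega(K_j)\le5\rho$. By (5),

$$(f_j-\omega_j,f_j]\subset[f_v-5\rho,\,f_v+5\rho].$$

Hence every ascending path $P$ satisfies

$$\sum_{j\in P\cap J\cap T_v}\omega_j\le10\rho. \tag{6}$$

*Sampling.* Draw each path $P$ an independent Poisson number of times, with mean $\nu_P/\rho$. The multiplicity $\xi_j$ with which node $j$ is covered is Poisson with mean $\nu_j/\rho$.

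Delete all nodes with $\xi_j\ge3$ from the drawn paths, and let $n$ be the number of resulting fragments. Then $n$ is at most the number of draws plus $\sum_j\xi_j1_{\xi_j\ge3}$. A Poisson variable $\xi$ with mean $\eta$ satisfies

$$\mathbf E[\xi1_{\xi\ge3}]=\eta\Pr(\xi\ge2)\le\eta\min(1,\eta^2).$$

Therefore

$$\rho^2\,\mathbf E\,n\le\rho|\nu|+\sum_j\nu_j\min(\rho,\omega_j^2/\rho). \tag{7}$$

*Rerouting.* Give each fragment a private dummy first node and a private dummy last node. Cut the fragments into segments at the nodes of multiplicity two. Form a bipartite multigraph in which each segment is an edge, joining an outgoing copy of its first node to an incoming copy of its last node. This multigraph has maximum degree at most two, so it has a proper edge coloring with two colors.

At a node of multiplicity two, each color has exactly one incoming and one outgoing segment. No directed cycle can occur, because $f$ increases strictly along arcs. Join the segments of each color and discard the dummy nodes. We obtain $n$ ascending *rerouted paths*, and those of the same color are node-disjoint.

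*Good nodes.* Let $j\in J$, and let $P$ be an ascending path through $j$. Let $P^j$ be the subpath of $P$ from its first node $a$ in $K_j$ to its last node $b$ in $K_j$. Applying (5) along $K_j$ gives

$$\omega(P^j)=f_b-f_a+\omega_a\le\omega(K_j)\le5\rho .$$

So the total sampling intensity of the paths meeting $K_j\cup P^j$ is at most $10$.

Call $j$ *good* if some $P\ni j$ is drawn exactly once and no other drawn path meets $K_j\cup P^j$. These events are disjoint for different $P$, and each has probability at least $e^{-10}\nu_P/\rho$. Hence

$$\Pr(j\text{ is good})\ge e^{-10}\nu_j/\rho. \tag{8}$$

If $j$ is good, then all nodes of $P^j$ have multiplicity one, so $P^j$ lies in the interior of one segment. Thus $K_j$ meets exactly one rerouted path, namely the one through $j$.

*Counting.* Fix a color, and suppose it has $n'$ paths. Mark the pair $(P,v)$ if $P$ is one of these paths and $P\cap T_v$ contains a good node $j$. If $v$ lies on a path of this color, that path must be $P$, because $v\in K_j$. This accounts for at most $|U|$ marked pairs.

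For every other $v$, let $B_v$ be the component containing $v$ after the paths of this color are removed from $T_v$. If $(P,v)$ is marked, following $K_j$ from $v$ shows that $B_v$ is adjacent to $P$. The sets $B_v$ and the $n'$ paths are disjoint and connected. So these marked pairs are distinct edges of a minor with at most $n'+|U|$ nodes.

Over both colors there are therefore at most $\delta n+4\delta|U|+2\beta$ marked pairs. By (6),

$$\sum_{j\text{ good}}\omega_j\le10\rho\,(\delta n+4\delta|U|+2\beta).$$

Take expectations and apply (7) and (8). ∎

### C. Summation over Scales

From now on, $R$ and $\rho$ range over $\{1,\frac12,\frac14,\dots\}$.

***Lemma 2.*** *Let $Z\subset\mathcal V$ and $\mu=\mu_R(Z^{2R})$. For $\rho\le R/8$, put*
$$U_\rho=\{i\in Z^R:\rho/2<\omega_i\le\rho\}.$$
*Then*
$$\sum_{\rho\le R/8}\rho^2|U_\rho|\le4\mu,\qquad\sum_{\rho\le R/8}\mu_\rho\big(U_\rho^{4\rho}\big)\le CD\mu .$$

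*Proof.* The first inequality holds because the sets $U_\rho$ are disjoint and $\rho^2\le4\omega_i^2$ on $U_\rho$.

For the second, take the maximal subpaths of each line $P$ that lie in $Z^{2R}$, and keep those that meet $Z^{3R/2}$. Give each of these pieces mass $\theta_P$, and let $\nu$ be the resulting measure. By (4), $\nu_j\le\omega_j$ everywhere, with equality on $Z^{3R/2}$. Outside $Z^{2R}$ we have $\nu_j=0$.

Each piece has size at least $R/2$. Indeed, either it is a whole line, or it leads from $Z^{3R/2}$ to a node outside $Z^{2R}$. So $\min(\omega_j,R)$ sums to at least $R/2$ along each piece, and

$$|\nu|\le2\mu/R .$$

Define

$$A_\rho=\rho^2|U_\rho|+\rho|\nu|+\sum_{j\in Z^{2R}}\omega_j\min(\rho,\omega_j^2/\rho).$$

Summing geometric series gives $\sum_{\rho\le R}\min(\rho,\omega_j^2/\rho)\le4\min(\omega_j,R)$. Hence $\sum_\rho A_\rho\le C\mu$.

Since $U_\rho^{4\rho}\subset Z^{3R/2}$, Lemma 1 bounds the contribution to $\mu_\rho(U_\rho^{4\rho})$ of the nodes of size at most $\rho$. Each larger node contributes $\rho\omega_j$, which is one of the terms of $A_\rho$. Also $\mu_\rho(U_\rho^{4\rho})\le\mu$. Therefore

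$$\mu_\rho\big(U_\rho^{4\rho}\big)\le C\delta A_\rho+\min(\mu,C\beta\rho^2).$$

The set $U_\rho$ is empty unless $\rho^2\le4\mu$. Over those scales, the last term sums to at most $C(1+\log(1+\beta))\mu$. ∎

### D. Weights of Arbitrary Sign

Call $(R,Z,u)$ a *bump* if the following hold:

- All sizes in $Z$ are at most $R$.
- The function $u:\mathcal V\to[-R,R]$ vanishes outside $Z$.
- On every edge, $|u_i-u_j|\le\max(\omega_i,\omega_j)$.

***Lemma 3.*** *Every bump satisfies $Q(u)\le CD\,\mu_R(Z^{2R})$.*

*Proof.* Let $\Lambda$ be the least constant such that $Q(u)\le\Lambda\mu_R(Z^{2R})$ for all bumps. An edge with $u_i\ne u_j$ has both ends in $Z^R$, and it satisfies $(u_i-u_j)^2\le2\mu_R(Z^{2R})$. So (1) gives $\Lambda\le2|\mathcal E|<\infty$. We will prove

$$\Lambda\le C\big(1+\sqrt{D\Lambda}\big), \tag{9}$$

which implies $\Lambda\le CD$.

Fix a bump, and put $\mu=\mu_R(Z^{2R})$.

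*Large nodes.* Let $H=\{i\in Z^R:\omega_i>R/8\}$, so that $R^2|H|\le64\mu$. Let $u'$ equal $0$ on $H$ and $u$ elsewhere. By (1),

$$Q(u)\le2Q(u')+128\mu. \tag{10}$$

Put $b_j=(u'_j)^2/R$. The edges meeting $H$ contribute exactly $-R\,\mathbf 1_H^TLb$ to $Q(u')$.

On an edge with both sizes at most $R/8$, we have $|b_i-b_j|\le2\max(\omega_i,\omega_j)$. On any other edge, $|b_i-b_j|\le R\le8\max(\omega_i,\omega_j)$. So $(R,Z,b/8)$ is a bump, and (1) gives

$$|R\,\mathbf 1_H^TLb|\le R\sqrt{|H|}\sqrt{64\Lambda\mu}\le64\sqrt\Lambda\,\mu. \tag{11}$$

*The remaining edges.* Every other edge that contributes to $Q(u')$ has its larger end in one of the sets $U_\rho$ of Lemma 2, and $u'=u$ at both of its ends. For a given $\rho$, put

$$\kappa_j=\begin{cases}1,&\omega_j\le\rho/2,\\ 1/2,&\rho/2<\omega_j\le\rho,\\ 0,&\omega_j>\rho,\end{cases}\qquad \chi_j=\kappa_j\min\Big(1,\big(2-d_{U_\rho}(j)/\rho\big)_+\Big).$$

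We have $\chi_j=\kappa_j$ at every neighbor of $U_\rho$. So the remaining edges contribute $\sum_{\rho\le R/8}q_\rho$, where

$$q_\rho=-\sum_{i\in U_\rho}\sum_{j\in\mathcal V}L_{ij}\,\chi_j\,(u_j-u_i)^2 .$$

In each nonzero term, $|u_j-u_i|\le\rho$.

Consider the two triangle waves

$$\tau_0(x)=\operatorname{dist}(x,8\rho\mathbf Z),\qquad\tau_1(x)=\tau_0(x-2\rho).$$

For every $i$, at least one of them is affine with slope $\pm1$ on $[u_i-\rho,u_i+\rho]$. Split $U_\rho$ into two parts accordingly.

Take one part, with wave $\tau$, and put $z_j=\tau(u_j)/\rho\in[0,4]$. In its terms we may replace $(u_j-u_i)^2$ by $\rho^2(z_j^2-2z_iz_j+z_i^2)$. Its contribution to $q_\rho$ then has the form

$$\sum_{l=0}^2(a^{(l)})^TLb^{(l)},\qquad b^{(l)}_j=\rho\,\chi_j\,z_j^{\,l},$$

where each $a^{(l)}$ is supported on $U_\rho$ and has entries of modulus at most $16\rho$.

Each $b^{(l)}$ takes values in $[0,16\rho]$ and vanishes outside

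$$Z_\rho=\{j\in U_\rho^{2\rho}:\omega_j\le\rho\}.$$

Across an edge with both sizes at most $\rho/2$, it changes by at most $24\max(\omega_i,\omega_j)$. Across any other edge, it changes by at most $16\rho\le32\max(\omega_i,\omega_j)$. Hence $(\rho,Z_\rho,b^{(l)}/32)$ is a bump. Since $Z_\rho^{2\rho}\subset U_\rho^{4\rho}$, inequality (1) gives

$$|q_\rho|\le C\rho\sqrt{|U_\rho|}\,\sqrt{\Lambda\,\mu_\rho\big(U_\rho^{4\rho}\big)} .$$

The Cauchy–Schwarz inequality and Lemma 2 now yield $\sum_\rho|q_\rho|\le C\sqrt{D\Lambda}\,\mu$. With (10) and (11), this proves (9). ∎

*Proof of Theorem 1.* Let $u=\min(f,1)$. By (5), $(1,\mathcal V,u)$ is a bump, so $Q(u)\le CDS$. We have $u=1$ on $Y$ and $0\le u\le\omega$ on $X$. Let $\tilde u$ equal $0$ on $X$ and $u$ elsewhere. Then

$$Q(\tilde u)\le2Q(u)+2S\le CDS .$$

The squared distance from $\tilde u$ to the constant vectors is at least $\min(|X|,|Y|)/2$. Hence

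$$\lambda(L)\le CD\,\frac{\operatorname{cap}(X,Y)}{\min(|X|,|Y|)} .$$

Minimize over $X,Y$ and apply (2). ∎

### E. Comparison with Nonnegative Weights

***Lemma 4.*** *Every connected network satisfies $\Gamma\le256\,\gamma^{(1)}$.*

*Proof.* Let $(f,y)$ attain $\gamma^{(1)}$. Subtract a median from $f$ and change its sign if necessary. Then at most $N/2$ nodes have $f_j>0$, and $\sum_j(f_j)_+^2\ge1/2$.

Put $I_j=[f_j-\sqrt{2y_j},\,f_j+\sqrt{2y_j}]$. On each edge, the interval between $f_i$ and $f_j$ lies in $I_i$ or in $I_j$.

For $r\in2^{\mathbf Z}$, let $X_r=\{f\ge2r\}$ and $Y_r=\{f\le r\}$, so that $|X_r|\le|Y_r|$. Along any path between these sets, the intervals $I_j$ cover $[r,2r]$. So the sizes $|I_j\cap[r,2r]|/r$ are feasible, and

$$\Gamma\,r^2|X_r|\le\sum_j|I_j\cap[r,2r]|^2 .$$

Sum over $r$. The right side sums to at most $\sum_j|I_j|^2=8\gamma^{(1)}$. The left side sums to at least $\Gamma\sum_j(f_j)_+^2/16\ge\Gamma/32$. ∎

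*Proof of Theorem 2 and Corollary 1.* The lower bounds in Theorem 2 follow from Lemma 4 and (3). The upper bounds follow from Theorem 1 and Section II-C.

By [9, Theorem 1.5], $\gamma^{(1)}=O(1/N)$ for planar graphs, and $\gamma^{(1)}=O((h\log h\log\log h)^2/N)$ for graphs without a $K_h$ minor. Theorem 1 and Lemma 4 then give Corollary 1. ∎

### F. Iterated Petal Networks

We now prove Theorem 3. A leaf of order $(m,k)$ in [1] consists of $k$ parallel paths of length $m$. We substitute such leaves into one another, take $t$ copies (sheets) of the result, and couple the sheets through hub nodes.

For an integer $s\ge1$, set

$$a=s^2,\qquad\varepsilon=\frac1{16s^2},\qquad k=16s^3,\qquad t=4s^3,\qquad m=k+s .$$

Then $tk\varepsilon=4a^2$ and $m=k(1+\varepsilon)$.

*Construction.* A leaf has two *ports*, each a list of $t$ nodes. The leaf of depth $0$ joins corresponding port nodes by $t$ disjoint paths of length two, with edge weights $2\varepsilon$. The leaf of depth $\ell+1$ is built as follows.

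1. Take two new ports. For $1\le q\le k$ and $0\le p\le m$, take a *junction*, which is a list of $t$ nodes $(q,p,\sigma)$ with $1\le\sigma\le t$.
2. For $1\le p\le m$, insert a leaf of depth $\ell$ whose ports are the junctions $(q,p-1)$ and $(q,p)$.
3. For every $q$ and $\sigma$, join node $\sigma$ of the first port to $(q,0,\sigma)$, and node $\sigma$ of the second port to $(q,m,\sigma)$. These edges have weight $1/k$.
4. For $1\le p\le m-1$, add one hub. For every $q$ and $\sigma$, join it to $(q,p\pm1,\sigma)$ with weight $a/(tk)$, and to $(q,p,\sigma)$ with the negative weight $(1-2a)/(tk)$.

The network consists of one leaf of large depth $\ell\ge1$ and two groups of $M\ge t$ further nodes. Every node of the first group is joined to every node of the first port with weight $1/M$. The second group is joined to the second port in the same way.

*Treewidth.* Use a root bag containing both ports and the hubs of step 4. For each $q$, attach a path of bags, each containing the root bag and two consecutive junctions. The inserted leaves attach recursively to these bags, and a leaf of depth $0$ needs one bag of $3t$ nodes. Each group node forms a bag with its port. All bags have at most $4t+m-1<33s^3$ nodes, so the treewidth is at most $33s^3-2$.

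*The signed form of a leaf.* Let $x_\sigma$ and $x'_\sigma$ be the values on the two ports. We claim that the form $Q_\ell$ of the leaf of depth $\ell$ satisfies

$$Q_\ell\ge\varepsilon\sum_\sigma(x_\sigma-x'_\sigma)^2. \tag{12}$$

This is clear for $\ell=0$. For the induction step, fix $q$ and $\sigma$. Let $v_p$ be the value at $(q,p,\sigma)$, let $e_p=v_p-v_{p-1}$, and let $\bar e$ be the mean of $e_1,\dots,e_m$.

If hub $p$ has value $v_p+z$, its three edges to this chain contribute $1/(tk)$ times

$$z^2-2az(e_{p+1}-e_p)+a(e_p^2+e_{p+1}^2)\ \ge\ a(e_p^2+e_{p+1}^2)-a^2(e_{p+1}-e_p)^2 .$$

By induction, the inserted leaves supply at least $\varepsilon\sum_pe_p^2=\frac{4a^2}{tk}\sum_pe_p^2$ for each chain. Also

$$\sum_p(e_{p+1}-e_p)^2\le4\sum_p(e_p-\bar e)^2=4\sum_pe_p^2-4m\bar e^2 .$$

So the chain contributes at least

$$\frac{4a^2+a}{tk}\,m\bar e^2=\frac{\varepsilon(1+4\varepsilon)}m(v_m-v_0)^2 .$$

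In series with its two end edges, this gives resistance

$$\frac m{\varepsilon(1+4\varepsilon)}+2k=\frac k\varepsilon\Big(\frac{1+\varepsilon}{1+4\varepsilon}+2\varepsilon\Big)\le\frac k\varepsilon ,$$

because $\varepsilon\le1/8$. By the Cauchy–Schwarz inequality, the chain and its end edges contribute at least $(\varepsilon/k)(x_\sigma-x'_\sigma)^2$. Summing over $q$ and $\sigma$ proves (12). In particular, the form of the whole network is positive semidefinite.

*The norm.* The form is a sum of blocks: the paths of length two, the stars of step 3, the hub stars, and the two complete bipartite graphs. Each block has norm at most $2$. For a hub star, this holds because the diagonal part has norm $1$ and the off-diagonal part has norm at most $\sqrt6\,a/\sqrt{tk}\le1$. Each node lies in at most five blocks, so the total norm is at most $10$.

The leaf is connected. Add a positive multiple of its unweighted Laplacian, of norm at most $1$ and independent of $M$. Call the resulting form $\widehat Q$. The matrix of $\widehat Q/11$ is admissible.

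*Lower bound on $\gamma$.* Let $\bar x$ and $\bar x'$ be the means of $x$ over the two groups. The first bipartite block equals

$$\sum_\sigma(x_\sigma-\bar x)^2+\frac tM\sum_{j\text{ in the first group}}(x_j-\bar x)^2,$$

and the second has the same form. This has three consequences:

- By (12), $\widehat Q\ge\frac t{2+1/\varepsilon}(\bar x-\bar x')^2\ge\frac{t\varepsilon}2(\bar x-\bar x')^2$.
- The squared deviations within the two groups sum to at most $M\widehat Q/t$.
- The sum of $(x_j-\bar x)^2$ over the leaf is at most $B\widehat Q$, with $B$ independent of $M$. This uses the added Laplacian.

For large $M$ we therefore have

$$\sum_{j\in\mathcal V}(x_j-\bar x)^2\le\Big(\frac{2M}t+\frac{4M}{t\varepsilon}+B\Big)\widehat Q\le\frac{7M}{t\varepsilon}\widehat Q .$$

Since $t\varepsilon=s/4$, inequality (2) gives

$$\gamma\ge\frac s{308M}. \tag{13}$$

*Upper bound on $\gamma_+$.* On each leaf we construct a function $u$, equal to $0$ on the first port and $1$ on the second. We also construct sizes $\omega$, vanishing on the ports, such that $|u_i-u_j|\le\max(\omega_i,\omega_j)$ on every edge. Write $S_\ell=\sum_j\omega_j^2$.

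At depth $0$, give each middle node value $1/2$ and size $1/2$. At depth $\ell+1$, give the value $p/m$ to the junctions $(q,p)$ and to hub $p$, and give each hub size $1/m$. On the inserted leaves, use the previous function and sizes scaled by $1/m$, with the function shifted to match the junctions. Then

$$S_{\ell+1}=\frac{km\,S_\ell+m-1}{m^2}\le\frac kmS_\ell+\frac1m .$$

Hence $\limsup_\ell S_\ell\le1/(m-k)=1/s$. Before choosing $M$, we choose $\ell\ge1$ with $S_\ell\le2/s$.

Extend $u$ by $0$ and $1$ to the two groups, whose nodes get size zero. Every symmetric stochastic $W$ on the network satisfies

$$u^T(I-W)u\le\sum_{\{i,j\}\in\mathcal E}W_{ij}(\omega_i^2+\omega_j^2)\le\frac2s .$$

The squared distance from $u$ to the constant vectors is at least $M/2$. So $\gamma_+\le4/(sM)$, and (13) gives

$$\gamma/\gamma_+\ge s^2/1232 .$$

For $h\ge33$, take $s=\lfloor(h/33)^{1/3}\rfloor$. For smaller $h$, a single edge suffices after decreasing $c$. This proves Theorem 3. ∎

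## V. CONCLUSION

On connected networks excluding a fixed minor, the optimal per-step gap of the FDC problem is comparable to the capacity ratio $\Gamma$, and nonnegative weights attain it up to a constant. The largest possible benefit of negative weights is at most polylogarithmic in the genus. For networks without a $K_h$ minor, it lies between $c\,h^{2/3}$ and $Ch\log^{5/2}h$, and the exact exponent remains open. These results concern the spectral norm, which is the *SLEM* for symmetric weights. They do not bound the asymptotic rate of nonsymmetric iterations.
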